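# A SHORT CONVERGENCE PROOF FOR THE AUGMENTED LAGRANGIAN METHOD IN TOTAL VARIATION RESTORATION WITH CONVEX FIDELITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang and Tai studied an augmented Lagrangian method for total variation (TV) restoration with non-quadratic fidelity. They proved its convergence when the inner problem is treated by one sweep of alternating minimization and, separately, when it is solved exactly. We derive both results from a one-line estimate for a single sweep. The proof uses function values and one orthogonal projection, and it also covers every fixed number of sweeps. The setting is the original one: the fidelity is proper, convex, lower semicontinuous and coercive, the blur and the gradient have no common nonzero null vector, and a saddle-point exists. The conclusion that the images form a minimizing sequence also uses continuity of the fidelity at each point of its domain. Examples show that continuity relative to the domain is not enough for this conclusion.

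**1. Introduction.** TV regularization [13] is combined with different fidelity terms according to the noise in the data. Impulsive noise leads to the $L^1$ fidelity and Poisson noise to the Kullback-Leibler (KL) fidelity. For such models Wu, Zhang and Tai [17] proposed an augmented Lagrangian method with two constraints and two independent penalty parameters. It performs $L$ sweeps of alternating minimization between multiplier updates. Their main result is convergence for $L=1$ [17, Theorem 4.3], with a companion result for exact inner minimization [17, Theorem 4.2]. The two proofs follow [9, 16]. Each combines six variational inequalities, and the proof for $L=1$ imports a further estimate on consecutive iterates.

For $L=1$, a standard rescaling of the constraints turns the method into the alternating direction method of multipliers (ADMM), for which shorter arguments are known. The direct proof in [2, Appendix A] derives upper and lower bounds for the objective from the optimality conditions. It combines them with a comparison of consecutive iterates to obtain a decreasing sequence, and then returns to the bounds to get convergence of the objective; see also [4]. A second approach identifies ADMM with Douglas-Rachford splitting and applies a convergence theorem for proximal or nonexpansive iterations [6, 7]. In the present setting this amounts to the method of partial inverses [15, 11], and convergence of the objective values is a further step. Lu and Yang [10] rewrite ADMM as a subdifferential inclusion with a semidefinite block matrix and then obtain an error bound in four lines, but their theorem concerns averaged iterates.

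In this paper we estimate the value of the augmented Lagrangian after one sweep. Once the saddle-point has been moved to the origin, it suffices to compare the result of the sweep with the origin. This is the line (12) below, and it telescopes to give the objective and the residuals together. The proof needs no subdifferential, no comparison of optimality conditions at consecutive iterates, and no fixed-point theorem, and it quotes no result of the papers above. The same line handles exact minimization. Since sweeps decrease the augmented Lagrangian, it also handles every fixed $L$. The case $1<L<\infty$ is not treated in [17], and we do not know of an earlier proof. The multi-sweep methods of [7, 8] stop the inner iteration by an error test instead.

The ingredients have precedents. The splitting along the constraint subspace and its orthogonal complement comes from Spingarn [15] and Mahey, Oualibouch and Tao [11]. The sweep estimate is a Euclidean form of the five-point property of Csiszár and Tusnády [5]. Averaging it over the sweeps is the usual way to obtain an $O(1/L)$ bound for a descent method [1, 3]. Inequalities for augmented Lagrangian values across a primal step are also the basis of [14]. For $L=1$, our final descent inequality is a close relative of [4, (20)] and [10, (9)]. Our contribution is the short derivation, common to all $L$ and to exact minimization.

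Section 2 fixes the notation and Section 3 states the model. Section 4 contains the algorithm, the theorem and its proof. Section 5 treats the $L^1$ and KL fidelities, and Section 6 concludes.

**2. Notation.** Let $V=\mathbb R^{N\times N}$ and $Q=V\times V$, both with the Euclidean inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $\nabla:V\to Q$ be the periodic forward difference gradient and $K:V\to V$ a linear blur operator.

Given penalty parameters $r_p,r_z>0$, we write the elements of $W=Q\times V$ as $y=(p,z)$ and put
$$\langle y,y'\rangle=r_p(p,p')+r_z(z,z'),\qquad |y|^2=\langle y,y\rangle .$$
Define
$$Au=(\nabla u,Ku),\qquad M=A(V)\subset W.$$
We denote by $P$ the orthogonal projection onto $M$ for this inner product, and set $P^\perp=I-P$.

**3. The restoration model.** The problem is
$$\min_{u\in V}\ \{E(u)=R(\nabla u)+F(Ku)\},\qquad R(p)=\sum_{i,j}\sqrt{(p^1_{i,j})^2+(p^2_{i,j})^2}, \tag{1}$$
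with fidelity $F:V\to(-\infty,+\infty]$. We number the assumptions as in [17].

- Assumption 1. The operators $\nabla$ and $K$ have no common nonzero null vector, that is, $A$ is injective.
- Assumption 2. $E$ is finite somewhere.
- Assumption 3. $F$ is proper, convex, coercive and lower semicontinuous.
- Assumption 4. $F$, as a function on $V$, is continuous at each point of $\operatorname{dom}F$.

Lower semicontinuity is not in the list of [17], but it is taken for granted there to solve the $z$-subproblem [17, Section 4.1.3], so we make it explicit. Assumption 4 is worded in [17] as continuity over $\operatorname{dom}F$. The form above holds for all three fidelities listed there. The weaker reading, continuity relative to the domain, is settled in Remark 4.3.

We write $G(y)=R(p)+F(z)$, so that $E=G\circ A$. Under Assumption 3, $F$ is bounded below. Since $R$ is a norm, $G$ is then proper, convex, coercive and lower semicontinuous.

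**4. The augmented Lagrangian method and its convergence.** The functional used in [17] is
$$\mathscr L=R(p)+F(z)+(\lambda_p,p-\nabla u)+(\lambda_z,z-Ku)+\frac{r_p}2\|p-\nabla u\|^2+\frac{r_z}2\|z-Ku\|^2 .$$
In the variables $x=Au\in M$, $y=(p,z)\in W$ and $\mu=(\lambda_p/r_p,\lambda_z/r_z)\in W$, it equals
$$\mathscr L_G(x,y;\mu)=G(y)+\langle\mu,y-x\rangle+\tfrac12|y-x|^2 . \tag{2}$$
A saddle-point is a triple $(x^*,y^*;\mu^*)$, with $x^*=Au^*$ and $y^*=(p^*,z^*)$, such that
$$\mathscr L_G(x^*,y^*;\mu)\le \mathscr L_G(x^*,y^*;\mu^*)\le \mathscr L_G(x,y;\mu^*)\qquad\forall\,x\in M,\ y,\mu\in W. \tag{3}$$

**4.1. The algorithm.** A *sweep* from $y^-\in W$ with multiplier $\mu$ produces the minimizer $x$ of $\mathscr L_G(\cdot,y^-;\mu)$ on $M$, and then the minimizer $y$ of $\mathscr L_G(x,\cdot\,;\mu)$ on $W$. The first minimization is the $u$-subproblem of [17]. The second consists of its $p$- and $z$-subproblems, which are independent of each other. Algorithms 4.1 and 4.2 of [17] therefore take the following form.

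---

**Algorithm 4.1**

1. Choose $y^{-1},\mu^0\in W$ (both are zero in [17]).
2. For $k=0,1,2,\dots$:

   (a) obtain $(x^k,y^k)=(Au^k,(p^k,z^k))$ by $L$ successive sweeps with multiplier $\mu^k$, starting from $y^{k-1}$; in the *exact version*, take instead a minimizer of $\mathscr L_G(\cdot,\cdot\,;\mu^k)$ on $M\times W$;

   (b) set
$$\mu^{k+1}=\mu^k+y^k-x^k. \tag{4}$$

---

All these minima are attained, by coercivity and lower semicontinuity. A sweep satisfies
$$x=P(y^-+\mu) \tag{5}$$
and
$$\mathscr L_G(x,y;\mu)+\tfrac12|w-y|^2\le \mathscr L_G(x,w;\mu)\qquad\forall\,w\in W. \tag{6}$$
For (5), note that the $x$-step minimizes $\frac12|y^-+\mu-x|^2$ over $M$, once the terms independent of $x$ are omitted. For (6), note that $\varphi=\mathscr L_G(x,\cdot\,;\mu)$ is a proper convex function plus $\frac12|\cdot|^2$. Hence, for $w\in\operatorname{dom}G$ and $0<t<1$,
$$\varphi(y)\le\varphi((1-t)y+tw)\le(1-t)\varphi(y)+t\varphi(w)-\tfrac12t(1-t)|w-y|^2 .$$
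Subtract $\varphi(y)$, divide by $t$ and let $t\to0$.

A joint minimizer $(x,y)$ of $\mathscr L_G(\cdot,\cdot\,;\mu)$ minimizes in each variable separately. It therefore satisfies (5) and (6) with $y^-=y$.

**4.2. Convergence analysis.** The case $L=1$ of the following theorem gives [17, Theorem 4.3], and the exact case gives [17, Theorem 4.2].

**Theorem 4.1.** *Let Assumptions 1–3 hold, let $r_p,r_z>0$, and let $(Au^*,(p^*,z^*);\mu^*)$ be a saddle-point. Run Algorithm 4.1 with any fixed integer $L\ge1$, or in its exact version. Then $u^*$ minimizes $E$, and*
$$\begin{cases}R(p^k)+F(z^k)\to R(p^*)+F(z^*)=E(u^*),\\ \|p^k-\nabla u^k\|\to0,\\ \|z^k-Ku^k\|\to0 .\end{cases} \tag{7}$$
*The sequence $u^k$ is bounded and its cluster points minimize $E$. In particular, $u^k\to u^*$ if the minimizer is unique. If Assumption 4 also holds, then $E(u^k)\to\min E$.*

*Proof.* *Step 1: moving the saddle-point to the origin.* Since $G$ is proper, the second inequality in (3) shows that $G(y^*)$ is finite. The first then gives $y^*=x^*\in M$. The pair $(x^*,y^*)$ is a joint minimizer for $\mu^*$, so (5) gives $P\mu^*=0$, and (6) at the point $y^*+w$ gives
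$$\Phi(w):=G(y^*+w)-G(y^*)+\langle\mu^*,w\rangle\ \ge\ 0=\Phi(0)\qquad\forall\,w\in W. \tag{8}$$
Taking $w\in M$ shows that $u^*$ minimizes $E$. Also, for $x\in M$,
$$\mathscr L_G(y^*+x,\,y^*+y;\,\mu^*+\mu)=G(y^*)+\mathscr L_\Phi(x,y;\mu), \tag{9}$$
where $\mathscr L_\Phi$ is (2) with $\Phi$ in place of $G$. Thus the errors
$$\bar x^k=x^k-y^*,\qquad \bar y^k=y^k-y^*,\qquad \bar\mu^k=\mu^k-\mu^* \tag{10}$$
are iterates of the same algorithm for $\mathscr L_\Phi$. By (2) and (4),
$$2\mathscr L_\Phi(\bar x^k,\bar y^k;\bar\mu^k)=2\Phi(\bar y^k)+|\bar\mu^{k+1}|^2-|\bar\mu^k|^2. \tag{11}$$

*Step 2: one sweep.* For any sweep of $\mathscr L_\Phi$, take $w=0$ in (6) and use $x-P\mu=Py^-$ from (5):
$$2\mathscr L_\Phi(x,y;\mu)+|y|^2\ \le\ 2\mathscr L_\Phi(x,0;\mu)=|x|^2-2\langle P\mu,x\rangle=|Py^-|^2-|P\mu|^2. \tag{12}$$
Since $|y|^2=|Py|^2+|P^\perp y|^2$, this says
$$2\mathscr L_\Phi(x,y;\mu)+|P^\perp y|^2+|P\mu|^2\le|Py^-|^2-|Py|^2. \tag{13}$$

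*Step 3: summation.* For finite $L$, average (13) over the $L$ sweeps of iteration $k$. The right side telescopes. On the left, the last value of $\mathscr L_\Phi$ is the smallest, because a sweep does not increase it. Of the terms $|P^\perp y|^2$ we keep only the last. In the exact version, simply use (13) with $y^-=y=\bar y^k$. By (11), both cases give
$$2\Phi(\bar y^k)+c\,|P^\perp\bar y^k|^2+|P\bar\mu^k|^2\le D_k-D_{k+1},\qquad D_k=|\bar\mu^k|^2+\theta\,|P\bar y^{k-1}|^2, \tag{14}$$
where $c=\theta=1/L$ for finite $L$, and $c=1$, $\theta=0$ in the exact version.

The three terms on the left are nonnegative, and their sum over $k$ is at most $D_0$. Hence each tends to zero. Using (4), $\bar x^k\in M$ and $P\mu^*=0$, we obtain
$$y^k-x^k=P^\perp\bar y^k+P\bar\mu^{k+1}-P\bar\mu^k\to0,$$
$$G(y^k)-G(y^*)=\Phi(\bar y^k)-\langle\mu^*,P^\perp\bar y^k\rangle\to0 .$$
This is (7).

*Step 4: the images.* As $G$ is coercive, (7) shows that $y^k$ and $Au^k$ are bounded. So is $u^k$, because $A$ is injective. If $u^{k_j}\to\hat u$, then $y^{k_j}\to A\hat u$, and lower semicontinuity gives
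$$E(\hat u)=G(A\hat u)\le\lim_j G(y^{k_j})=\min E .$$
Thus every cluster point is a minimizer, and $u^k\to u^*$ when the minimizer is unique. Moreover $K\hat u\in\operatorname{dom}F$, so Assumption 4 gives $E(u^{k_j})\to E(\hat u)=\min E$. Every subsequence of $u^k$ has a convergent subsequence, so $E(u^k)\to\min E$. $\square$

We add two comments, neither of which is needed for the theorem.

**Remark 4.2.** Under the hypotheses of Theorem 4.1 and for finite $L$, the sequence $u^k$ converges even if the minimizer is not unique. By (14) and Step 4, a subsequence $(x^{k_j},y^{k_j},\mu^{k_j})$ tends to some $(\hat y,\hat y,\hat\mu)$ with $\hat y\in M$ and $P\hat\mu=0$. Pass to the limit along it in $\mathscr L_G(x^k,y^k;\mu^k)\le\mathscr L_G(x^k,w;\mu^k)$. By lower semicontinuity, $\hat y$ minimizes $\mathscr L_G(\hat y,\cdot\,;\hat\mu)$.

These are the only properties of $(y^*,\mu^*)$ needed for (8) and (9). Hence (14) also holds with errors measured from $(\hat y,\hat\mu)$. The new sequence $D_k$ is nonincreasing, and $D_{k_j+1}\to0$ because $\mu^{k+1}-\mu^k\to0$. Thus $D_k\to0$. Since $\theta>0$ and $P^\perp y^k\to0$, we get $y^k\to\hat y$, and so $Au^k\to\hat y$.

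**Remark 4.3.** Suppose that in Assumption 4 only the restriction of $F$ to $\operatorname{dom}F$ is required to be continuous. Step 4 still gives $E(u^k)\to\min E$ along every subsequence on which $E(u^k)$ is finite, and the other conclusions are unaffected. However, the unrestricted minimizing-sequence assertion of [17, Theorems 4.2 and 4.3] is false under this reading. In both examples below, $r_p=r_z=1$ and the initial values are zero. Assumptions 1–3 hold, and $F$ is continuous relative to its domain.

(a) *One sweep.* Let $K=I$ and let $\mathbf 1$ be the image with all entries $1$. Put $F(z)=\|z-\mathbf 1\|^2$ if all $z_{i,j}\le1$, and $F(z)=+\infty$ otherwise. A saddle-point is $u^*=z^*=\mathbf 1$, $p^*=0$, $\mu^*=0$. The iterates are constant images with $p^k=\lambda_p^k=0$ and
$$u^k=z^{k-1}+\lambda_z^k,\qquad z^k=\tfrac13(2\cdot\mathbf 1+z^{k-1}),\qquad \lambda_z^{k+1}=z^k-z^{k-1}.$$
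Hence $z^k=(1-3^{-k-1})\mathbf 1$, while $u^k=(1+3^{-k})\mathbf 1$ and $E(u^k)=+\infty$ for all $k\ge1$.

(b) *Exact minimization.* Let $N\ge2$ and let $K$ replace an image by its mean. Choose a constant image $m$ and an image $n$ of mean zero, both of norm one. Put $F(t(m+n))=\frac12(t-1)^2$ for $t\in\mathbb R$, and $F=+\infty$ off this line. A saddle-point is given by $\lambda_z^*=n$ with all other components zero. If $\lambda_p^k=0$ and $\lambda_z^k=s_kn$, the inner minimizer is
$$p^k=0,\qquad u^k=t_km,\qquad z^k=t_k(m+n),\qquad t_k=\tfrac12(1-s_k),$$
and the update gives $\lambda_p^{k+1}=0$ and $s_{k+1}=s_k+t_k$. Hence $Ku^k=2^{-k-1}m$ and $E(u^k)=+\infty$ for all $k$.

**5. Applications.** The two non-quadratic fidelities of [17] are, with $\alpha>0$,
$$F(z)=\alpha\|z-f\|_{L^1}\qquad\text{and}\qquad F(z)=\alpha\sum_{i,j}(z_{i,j}-f_{i,j}\log z_{i,j}).$$
In the second, all $f_{i,j}>0$, and $F(z)=+\infty$ unless all $z_{i,j}>0$. The first fidelity is finite, convex and coercive. Each summand of the second is convex and continuous on $(0,\infty)$ and tends to $+\infty$ at both ends. Both therefore satisfy Assumptions 3 and 4.

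**Corollary 5.1.** *For the TV-$L^1$ and TV-KL models above, under Assumptions 1 and 2, a saddle-point exists and all conclusions of Theorem 4.1 hold. For every fixed finite $L$, the sequence $u^k$ converges to a minimizer of $E$.*

*Proof.* The functional $E$ is proper, coercive and lower semicontinuous, so it has a minimizer $u^*$. Put $y^*=Au^*$. We use the chain rule [12, Theorem 23.9]: if $G$ is proper and convex and the range of $A$ meets the relative interior of $\operatorname{dom}G$, then $\partial(G\circ A)(u)=A^*\partial G(Au)$. It applies because $\operatorname{dom}G$ is open and contains $y^*$. Hence there is $\mu^*\perp M$ with $-\mu^*\in\partial G(y^*)$. For all $x\in M$ and $y,\mu\in W$,
$$\mathscr L_G(x,y;\mu^*)\ge G(y)+\langle\mu^*,y-y^*\rangle\ge G(y^*)=\mathscr L_G(y^*,y^*;\mu),$$
which gives (3). Now apply Theorem 4.1 and Remark 4.2. $\square$

**6. Conclusion.** Under the assumptions of Section 3 and the existence of a saddle-point, both convergence theorems of [17, Section 4.2] follow from the estimate (12). The two penalty parameters enter only through the inner product, and the number of sweeps enters only through the weights in (14). The same argument therefore covers one sweep, any fixed number of sweeps, and exact inner minimization.
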